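\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bd}{\partial}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Cl}{Cl}

\title{Rounds versus Transmissions in Wireless Data Dissemination: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider data dissemination in a fixed wireless network of arbitrary topology, with a fixed feasible assignment of files, in which every node requests all the files that it lacks. Each file consists of $N$ symbols. We ask how many rounds are needed to come within a sufficiently large additive constant of the minimum number of transmissions. We prove that the answer is always $O(1)$, $\Theta(\log N)$, or $\Theta(N^{1/h})$ for an integer $h\ge1$. Correspondingly, for long files, the cost per symbol of a deadline of $r$ rounds is eventually zero, is $2^{-\Theta(r)}$, or is $\Theta(r^{-h})$. All three types and all values of $h$ occur in undirected networks. The type and the exponent can be computed in polynomial time.
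\end{abstract}

\section{Introduction}

In the \emph{data exchange problem}~\cite{ESS}, each node of a network holds some files, and the nodes broadcast coded symbols until all of them hold all the files. The objective is to use few transmissions. When every node hears every other node, the optimum is attained in a single round~\cite[Theorem 2]{CW}.

Multihop networks were studied by Courtade and Wesel~\cite{CW}. They described the transmission schedules that succeed in $r$ rounds, and showed that the cut-set bound is approached when the files are divided into more and more symbols and the number of rounds is unrestricted. For indivisible files, the optimum is NP-hard to compute and to approximate~\cite{CW,GL}. Related linear programs and cut conditions govern minimum-energy multicast~\cite{WCK} and the completion time of broadcast over links of bounded capacity~\cite{EGP}.

Kubjas and Skachek~\cite{KS} formulated the \emph{data dissemination problem} on directed graphs, and considered minimizing the number of transmissions under a bound $r$ on the number of rounds. Their multi-round protocol optimizes every round separately and moves information as fast as the graph permits. Its cost is therefore the same for all $r$ from the diameter onwards. This leaves the question of what further rounds are worth.

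\begin{example}\label{ex:path}
Take the undirected path $v_1v_2v_3v_4$. The nodes $v_1,v_2$ hold a file $(\xi_1,\dots,\xi_N)$, and the nodes $v_3,v_4$ hold a file $(\eta_1,\dots,\eta_N)$. Each of $v_2,v_3$ has to transmit at least $N$ symbols, and the protocol of~\cite{KS} uses $4N$ transmissions. If instead $v_2$ and $v_3$ take turns in sending
\[
\xi_1,\quad \xi_1+\eta_1,\quad \eta_1+\xi_2,\quad \xi_2+\eta_2,\quad\dots,\quad \xi_N+\eta_N,\quad \eta_N ,
\]
then $2N+1$ transmissions suffice, but $2N+1$ rounds are used. We will see that $\Omega(N)$ rounds are necessary for $2N+O(1)$ transmissions.
\end{example}

We answer the question in the multi-round setting of~\cite{KS}, where every node requests everything that it lacks. The network and the assignment of files are fixed, and the file length $N$ grows. We show that coming within a sufficiently large additive constant of the optimum takes $O(1)$, $\Theta(\log N)$ or $\Theta(N^{1/h})$ rounds, where $h$ is a positive integer. No other order of growth is possible, and each of these occurs. For instance, one network with six nodes needs $\Theta(\log N)$ rounds, and one with twelve nodes needs $\Theta(\sqrt N)$ rounds. We also characterize the instances that attain the cut-set bound in finitely many rounds, and we show that the whole classification takes polynomial time. Thus the convergence theorem of~\cite{CW} is sharpened to the exact order of convergence for every instance. We are not aware of an earlier result of this kind for data exchange.

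Several ideas come from other areas. Convergence in the number of rounds has been studied in information complexity, where the rate for the two-party AND function is $\Theta(r^{-2})$~\cite{BGPW}. Our exponent $h$ counts the steps of a procedure modelled on facial reduction~\cite{BW}, whose length controls error bounds in semidefinite programming~\cite{Sturm}. A comparable alternative between integer powers and exponentials is known for vector addition systems~\cite{Zuleger}. The opening and closing sequences of Section~\ref{sec:exact} are analogues of the firing sets of continuous Petri nets~\cite{FH}. We use no results from these five works.

\section{Notation}

Let $\mathcal{G}(\cV,\mathcal{E})$ be a directed graph without loops on $k\ge2$ nodes. An undirected edge stands for two opposite edges. We write $[n]=\{1,\dots,n\}$ and use $\triangle$ for symmetric difference. For $x\in\mathbb{R}^{\cV}$ and $S\subseteq\cV$, put $x(S)=\sum_{u\in S}x(u)$. Distances between vectors are taken in the $\ell_1$ norm.

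A \emph{cut} is a nonempty set $U\subseteq\cV$. Its \emph{boundary} $\bd U$ consists of the nodes outside $U$ that have an out-neighbor in $U$. If $U\supseteq U'$, then $\bd U\cap\bd U'$ consists of the nodes outside $U$ that have an out-neighbor in $U'$. Hence
\begin{equation}\label{eq:interval}
U\supseteq S\supseteq U'\quad\Longrightarrow\quad \bd U\cap\bd U'\subseteq\bd S .
\end{equation}
For cuts $U\supseteq U'$, define the linear form
\[
\Delta_{U,U'}(y)=y(\bd U)-y(\bd U').
\]
A \emph{chain} is a sequence of cuts $\bU=(U_0\supseteq U_1\supseteq\dots\supseteq U_r)$. At most $k-1$ of its inclusions are strict.

We use Hoffman's bound~\cite{Hoffman}: for every solvable finite system of linear inequalities there is a constant $C$ such that a point violating each inequality by at most $\delta$ is within distance $C\delta$ of a solution.

\section{Problem setup}

There are $n\ge1$ files, each consisting of $N$ symbols of a finite field $\mathbb{F}_q$. The node $v$ holds the files in $\cP_v\subseteq[n]$ and requests all the others. We assume that the assignment is \emph{feasible}: for every file, every node can be reached by a directed path from a holder of that file. The graph and the sets $\cP_v$ form an \emph{instance}. Constants, including those implied by asymptotic notation, may depend on the instance, but never on $r$ or $N$.

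Protocols are as in~\cite{KS}. In each round, every node broadcasts to its out-neighbors a prescribed number of linear combinations of the symbols that it knew before that round. Let $\tau_r(N)$ be the least number of transmissions that satisfies all requests in $r$ rounds, and let $\tau(N)=\min_r\tau_r(N)$. We study
\[
\rho_K(N)=\min\{r:\ \tau_r(N)\le\tau(N)+K\}.
\]

A file is \emph{missing in} a cut $U$ if no node of $U$ holds it. The \emph{demand} $d(U)$ is the number of such files. Note that $d(U)\le d(U')$ when $U\supseteq U'$. The \emph{cut-set bound} is
\begin{equation}\label{eq:LP}
c=\min\{x(\cV):\ x\ge0,\ \ x(\bd U)\ge d(U)\text{ for all cuts }U\}.
\end{equation}
Denote by $F_0$ the polytope of optimal solutions of~\eqref{eq:LP}.

\begin{definition}
A \emph{schedule} is a sequence $b=(b_1,\dots,b_r)$ of nonnegative vectors in $\mathbb{R}^{\cV}$. We write $B_t=b_1+\dots+b_t$ and $B_0=0$. The \emph{total} of $b$ is $B_r$, and its \emph{cost} is $B_r(\cV)$. The \emph{capacity} of a chain is
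\[
\capa_b(\bU)=\sum_{t=1}^r b_t(\bd U_{t-1}\cap\bd U_t).
\]
The schedule is \emph{admissible} if $\capa_b(\bU)\ge d(U_0)$ for all chains. Let $c_r$ be the least cost of an admissible schedule with $r$ rounds. The \emph{overhead} is $g_r=c_r-c$.
\end{definition}

Constant chains show that the total of an admissible schedule is feasible for~\eqref{eq:LP}, so $g_r\ge0$. Since an empty round can always be appended, $g_r$ is nonincreasing. By~\eqref{eq:interval}, the indices $t$ with $u\in\bd U_t$ form an interval. Therefore
\begin{equation}\label{eq:sparse}
\capa_b(\bU)=\sum_{u\in\cV}\big(B_{\omega(u)}(u)-B_{\alpha(u)}(u)\big)
\end{equation}
for some indices $\alpha(u)\le\omega(u)$ that depend only on $\bU$.

The next lemma is a directed form of~\cite[Theorem 1]{CW}.

\begin{lemma}\label{lem:CW}
Let $b$ be an integer schedule. If there is a successful protocol in which each node $u$ sends $b_t(u)$ symbols in round $t$, then $b/N$ is admissible. For $q>k$, the converse also holds.
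\end{lemma}

\begin{lemma}\label{lem:repair}
Let $N>0$ and $\delta\ge0$ be real, and suppose that $\capa_b(\bU)\ge Nd(U_0)-\delta$ for all chains. Append to $b$ another $k$ rounds, in each of which every node sends $\delta$. The resulting schedule, divided by $N$, is admissible.
\end{lemma}
\begin{proof}
Take a chain for the longer schedule with $d(U_0)>0$. In one of the new rounds $U_{t-1}=U_t$. This cut has positive demand, so its boundary is nonempty by feasibility. That round adds at least $\delta$ to the capacity.
\end{proof}

Applying Lemma~\ref{lem:repair} to the empty schedule gives $c_r\le k^2n$ for $r\ge k$. A routine rounding argument shows that $c_r$ determines $\tau_r(N)$ up to bounded errors.

\begin{proposition}\label{prop:round}
Put $K_0=k^2(n+k)\lceil\log_q(k+1)\rceil$. Then $\tau_r(N)\ge Nc_r$ for all $r$, and $\tau_{r+k}(N)\le Nc_r+K_0$ for all $r\ge k$.
\end{proposition}

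Lemma~\ref{lem:CW} and Proposition~\ref{prop:round} are proved in the appendix.

\section{Classification of instances}

Our main result is the following.

\begin{theorem}\label{thm:main}
Every instance is of exactly one of three types, as $r\to\infty$:
\begin{itemize}
\item[(I)] $g_r=0$ for all sufficiently large $r$;
\item[(II)] $g_r=2^{-\Theta(r)}$;
\item[(III)] $g_r=\Theta(r^{-h})$ for an integer $h$ with $1\le h\le k/2$.
\end{itemize}
The type and the value of $h$ can be computed in time polynomial in $k$ and $n$. Types I and II, and type III with every $h\ge1$, occur on connected undirected graphs.
\end{theorem}

Section~\ref{sec:depth} proves the trichotomy. Section~\ref{sec:exact} separates type I from type II and gives the algorithm. Section~\ref{sec:examples} contains the examples.

\begin{corollary}\label{cor:main}
Fix an instance, a finite field, and a constant $K>K_0$. As $N\to\infty$, the number of rounds $\rho_K(N)$ is $O(1)$ for type I, $\Theta(\log N)$ for type II, and $\Theta(N^{1/h})$ for type III.
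\end{corollary}
\begin{proof}
Since $g_r\to0$, Proposition~\ref{prop:round} gives $Nc\le\tau(N)\le Nc+K_0$. If $\tau_r(N)\le\tau(N)+K$, then $g_r\le(K+K_0)/N$. Conversely, if $r\ge k$ and $g_r\le(K-K_0)/N$, then $\tau_{r+k}(N)\le\tau(N)+K$. Now apply Theorem~\ref{thm:main}.
\end{proof}

The lower bounds in the corollary hold for every $K\ge0$, in particular for exactly optimal protocols. We claim the upper bounds only for $K>K_0$.

\section{The depth of an instance}\label{sec:depth}

In Example~\ref{ex:path}, the transmissions of $v_2$ are all useful to $v_1$ only if $v_3$ stays ahead of $v_2$. For the sake of $v_4$, the opposite is required. The following definition isolates such conflicts.

\begin{definition}
Let $F$ be a nonempty face of $F_0$, and let $W(F)$ be the union of the supports of its vectors. A cut $U$ is \emph{$F$-tight} if $x(\bd U)=d(U)$ for all $x\in F$. An \emph{$F$-pair} is a pair $(U,U')$ of $F$-tight cuts with $U\supseteq U'$ and $d(U)=d(U')$. Define the cone
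\[
\cC(F)=\{y\in\mathbb{R}^{\cV}:\ \supp y\subseteq W(F),\ \ \Delta_{U,U'}(y)\ge0\text{ for all $F$-pairs}\}.
\]
An $F$-pair is \emph{$F$-locked} if $\Delta_{U,U'}$ vanishes on $\cC(F)$. Finally, put
\[
Z(F)=W(F)\cap\bigcup_{(U,U')\ F\text{-locked}}(\bd U\,\triangle\,\bd U').
\]
\end{definition}

\begin{definition}
As long as $F_j\neq\varnothing$, let
\[
F_{j+1}=\{x\in F_j:\ x(Z(F_j))=0\}.
\]
The \emph{depth} $h$ of the instance is the first index with $F_h=\varnothing$. If there is none, then $h=\infty$.
\end{definition}

A point $x$ in the relative interior of $F$ has support $W(F)$, and it satisfies $x(\bd U)=d(U)$ only for the $F$-tight cuts. For an $F$-pair we have $\Delta_{U,U'}(x)=0$, so $W(F)$ meets either both of $\bd U\setminus\bd U'$ and $\bd U'\setminus\bd U$ or neither. Thus a nonempty $Z(F)$ has at least two nodes. If $h$ is finite, then $Z(F_0),\dots,Z(F_{h-1})$ are nonempty and disjoint, and so $h\le k/2$.

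\subsection{Lower bounds}

Let $b$ be admissible with total $x$, let $U\supseteq U'$ be cuts, and let $t\in[r]$. The chain that equals $U$ at the indices below $t$, and $U'$ at the others, gives
\[
B_{t-1}(\bd U)+b_t(\bd U\cap\bd U')+(x-B_t)(\bd U')\ge d(U).
\]
This inequality can be rearranged in two ways:
\begin{align}
b_t(\bd U'\setminus\bd U)&\le x(\bd U')-d(U)+\Delta_{U,U'}(B_{t-1}),\label{eq:A}\\
b_t(\bd U\setminus\bd U')&\le x(\bd U')-d(U)+\Delta_{U,U'}(B_t)
= x(\bd U)-d(U)-\Delta_{U,U'}(x-B_t).\label{eq:B}
\end{align}

\begin{lemma}\label{lem:slow}
For each nonempty face $F$ of $F_0$ there is a constant $C$ such that the total $x$ of every admissible schedule with $r$ rounds satisfies
\[
x(Z(F))\le C\,r\dist(x,F).
\]
\end{lemma}
\begin{proof}
Put $\delta=\dist(x,F)$. Every $F$-pair satisfies $x(\bd U')-d(U)\le\delta$. By~\eqref{eq:B}, it therefore satisfies $\Delta_{U,U'}(B_t)\ge-\delta$ for $0\le t\le r$. Moreover, $0\le B_t(u)\le\delta$ for $u\notin W(F)$. By Hoffman's bound, each $B_t$ is within distance $O(\delta)$ of $\cC(F)$. Hence $\Delta_{U,U'}(B_t)=O(\delta)$ for each locked pair. For such a pair, \eqref{eq:A} and~\eqref{eq:B} now give $b_t(\bd U\triangle\bd U')=O(\delta)$. Sum over the locked pairs and over the rounds.
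\end{proof}

\begin{theorem}\label{thm:lower}
If $h$ is finite, then $g_r=\Omega(r^{-h})$. For every instance and every $r\ge k$, either $g_r=0$ or $g_r\ge2^{-O(r)}$.
\end{theorem}
\begin{proof}
Suppose that $h$ is finite. Let $x$ be the total of an optimal schedule with $r$ rounds, and put $\delta_j=\dist(x,F_j)$. By Hoffman's bound, $\delta_0=O(g_r)$. For $j+1<h$, Hoffman's bound and Lemma~\ref{lem:slow} give
\[
\delta_{j+1}=O\big(\delta_j+x(Z(F_j))\big)=O(r\delta_j).
\]
Since $F_h$ is empty, the function $x'\mapsto x'(Z(F_{h-1}))$ has a positive minimum $\sigma$ on the polytope $F_{h-1}$. Consequently,
\[
\sigma\le x(Z(F_{h-1}))+\delta_{h-1}=O(r\delta_{h-1})=O(r^hg_r).
\]

For the second claim, write the linear program for $c_r$ in the $kr$ nonnegative variables $B_t(u)$. By~\eqref{eq:sparse}, each constraint has at most $2k$ nonzero coefficients, all equal to $\pm1$, and an integer right-hand side. The optimum is attained at a vertex. By Cramer's rule and Hadamard's inequality, $c_r$ is rational with denominator at most $(2k)^{kr/2}$. As $c$ is a fixed rational number, the claim follows.
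\end{proof}

\subsection{A matching construction}

\begin{lemma}\label{lem:static}
There is a constant $\gamma>0$ with the following property. For each nonempty face $F$ of $F_0$ there are vectors $x\in F$ and $y$ such that $x+y$ and $x-y$ are positive on $W(F)$ and zero elsewhere, and, for all cuts $U\supseteq U'$, the number
\begin{equation}\label{eq:static}
(x+y)(\bd U)+(x-y)(\bd U')-2d(U)
\end{equation}
is zero if $(U,U')$ is an $F$-locked pair, and is at least $\gamma$ otherwise.
\end{lemma}
\begin{proof}
Take $x$ in the relative interior of $F$. For each $F$-pair that is not locked, choose a vector of $\cC(F)$ on which $\Delta_{U,U'}$ is positive. Let $y$ be a small positive multiple of the sum of these vectors. The number~\eqref{eq:static} equals
\[
[x(\bd U)-d(U)]+[x(\bd U')-d(U')]+[d(U')-d(U)]+\Delta_{U,U'}(y).
\]
The three brackets are nonnegative, and they all vanish exactly for the $F$-pairs. For an $F$-pair, the last term is zero if the pair is locked, and positive otherwise. For any other pair, the sum is positive when $y$ is small. There are finitely many faces and pairs, so a common $\gamma$ exists.
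\end{proof}

We superimpose several schedules, called \emph{levels}. Each level sends in the proportions $x+y$ during the first half of the time, and in the proportions $x-y$ during the second half. A level may lose capacity in the few rounds where the chain changes. This loss will be paid from the surplus that the preceding level has accumulated.

Let $(E_j)_{0\le j<h'}$, with $1\le h'\le\infty$, be nonempty faces of $F_0$ such that the vectors of $E_{j+1}$ vanish on $Z(E_j)$. Let $x^j,y^j$ be the vectors that Lemma~\ref{lem:static} assigns to $E_j$. Fix an integer $M\ge1$, and put $m=kM$, $r=2m$ and $\beta=\gamma/(4nk)$. For $t\in[m]$, define the weights
\[
w^0_t=1,\qquad w^{j+1}_t=\beta\sum_{s=1}^{t-k}w^j_s .
\]
They are nondecreasing in $t$, and they vanish for $j\ge M$. Define the schedule
\begin{equation}\label{eq:schedule}
b_t=\sum_{j<h'}w^j_t\,(x^j+y^j),\qquad b_{r+1-t}=\sum_{j<h'}w^j_t\,(x^j-y^j),\qquad t\in[m].
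\end{equation}
Its cost is $2\Lambda c$, where $\Lambda=\sum_{j<h'}\sum_{t\in[m]}w^j_t$.

Given a chain $\bU$ and an integer $d_0$ with $0\le d_0\le d(U_0)$, put
\begin{align*}
e^j_t&=(x^j+y^j)(\bd U_{t-1}\cap\bd U_t)+(x^j-y^j)(\bd U_{r-t}\cap\bd U_{r-t+1})-2d_0,\\
G_j&=\sum_{t\in[m]}w^j_t\max\{e^j_t,0\},\qquad L_j=\sum_{t\in[m]}w^j_t\max\{-e^j_t,0\}.
\end{align*}
For $0\le t\le m$, let $\pi_t$ denote the pair $(U_t,U_{r-t})$.

\begin{lemma}\label{lem:core}
The schedule~\eqref{eq:schedule} satisfies
\[
\capa_b(\bU)-2\Lambda d_0=\sum_{j<h'}(G_j-L_j)\ \ge\ \frac12\sum_{j<h'}G_j-2nk .
\]
\end{lemma}
\begin{proof}
The equality follows by grouping round $t$ with round $r+1-t$. Call $t\in[m]$ \emph{steady} if $\pi_t=\pi_{t-1}$. Fewer than $k$ indices are not steady. We use three facts.
\begin{itemize}
\item[(a)] Always $e^j_t\ge-2n$.
\item[(b)] If $t$ is steady, then $e^j_t\ge0$. If, in addition, $\pi_{t-1}$ is not $E_j$-locked, then $e^j_t\ge\gamma$.
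\item[(c)] If $\pi_s$ is $E_j$-locked for some $s<t$, then $e^{j+1}_t\ge0$.
\end{itemize}
Fact (a) is clear, and (b) follows from Lemma~\ref{lem:static} because $d(U_t)\ge d_0$. For (c), write $\pi_s=(U,U')$. The four cuts that occur in $e^{j+1}_t$ lie between $U$ and $U'$. By~\eqref{eq:interval}, their boundaries contain $\bd U\cap\bd U'$. We shall apply the construction only to nested faces, and we assume from here on that $E_{j+1}\subseteq E_j$. Then $x^{j+1}$ vanishes outside $W(E_j)$ and on $Z(E_j)$, hence on $\bd U\triangle\bd U'$. Thus
\[
e^{j+1}_t\ge2x^{j+1}(\bd U\cap\bd U')-2d_0=2x^{j+1}(\bd U)-2d_0\ge0 .
\]

By (a) and (b), $L_0\le2nk$. It remains to show that $L_{j+1}\le G_j/2$. Assume that $L_{j+1}>0$, and let $t^*$ be the last index with $e^{j+1}_{t^*}<0$. By (a), (b) and the monotonicity of the weights,
\[
L_{j+1}\le2nk\,w^{j+1}_{t^*}=\frac\gamma2\sum_{s=1}^{t^*-k}w^j_s .
\]
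By (c), none of $\pi_0,\dots,\pi_{t^*-1}$ is $E_j$-locked. By (b), at least $t^*-k$ indices $t$ satisfy $e^j_t\ge\gamma$. Using monotonicity again, $G_j\ge\gamma\sum_{s=1}^{t^*-k}w^j_s$.
\end{proof}

We stress that the nesting $E_0\supseteq E_1\supseteq\cdots$ is a hypothesis of Lemma~\ref{lem:core}. It holds in both applications, namely for the sequence $(F_j)$ and for a constant sequence.

\begin{theorem}\label{thm:upper}
For an instance of depth $h\le\infty$ and every $M\ge1$,
\[
g_{(2M+1)k}\ \le\ nk^3\Big/\sum_{i=1}^{\min\{h,M\}}\beta^{\,i-1}\binom Mi .
\]
In particular, $g_r=O(r^{-h})$ if $h$ is finite, and $g_r\le2^{-\Omega(r)}$ if $h=\infty$.
\end{theorem}
\begin{proof}
Take $E_j=F_j$, $h'=h$ and $d_0=d(U_0)$. By Lemma~\ref{lem:core}, we may apply Lemma~\ref{lem:repair} with $N=2\Lambda$ and $\delta=2nk$. This yields an admissible schedule with $2m+k$ rounds and cost $c+nk^3/\Lambda$.

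By induction on $j$, the sum $\sum_tw^j_t$ is $\beta^j$ times the number of sequences $t_0<\dots<t_j$ in $[m]$ whose consecutive differences are at least $k$. Using only multiples of $k$, we find $\binom M{j+1}$ such sequences. This proves the displayed bound. For $h=\infty$, its denominator equals $((1+\beta)^M-1)/\beta$. The last statement follows since $g_r$ is nonincreasing.
\end{proof}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, an instance of finite depth $h$ has type III with exponent $h$, and an instance of infinite depth has type I or II.

\section{Attaining the cut-set bound}\label{sec:exact}

A schedule with no overhead must be able to start and to finish without wasting a transmission. We express both requirements in terms of paths.

\begin{definition}
Let $F$ be a nonempty face of $F_0$, and let $u_1,\dots,u_\nu$ be distinct nodes of $W(F)$.

They form an \emph{opening sequence} if, whenever $U$ is $F$-tight and $u_i\in\bd U$, there is a directed path to $u_i$, possibly of length zero, that starts at a holder of a file missing in $U$ and has all its nodes other than $u_i$ in $\{u_1,\dots,u_{i-1}\}\setminus(U\cup\bd U)$.

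They form a \emph{closing sequence} if, whenever $U$ is $F$-tight, $u_i\in\bd U$ and $v\in U$, there is a directed path from $u_i$ to $v$ with all its inner nodes in $\{u_1,\dots,u_{i-1}\}\cap U$.
\end{definition}

Both conditions on a node are preserved when its set of predecessors grows. Hence all opening sequences that cannot be extended have the same set of nodes, $\Op(F)$. This set contains every opening sequence and can be found greedily. Define $\Cl(F)$ in the same way for closing sequences. Put $H_0=F_0$ and, as long as $H_j\ne\varnothing$,
\[
H_{j+1}=\{x\in H_j:\ \supp x\subseteq\Op(H_j)\cap\Cl(H_j)\}.
\]
After at most $k+1$ steps, this sequence of faces becomes empty or stationary. Denote the final face by $H$.

\begin{theorem}\label{thm:exact}
An instance is of type I if and only if $H\neq\varnothing$.
\end{theorem}

\begin{proposition}\label{prop:alg}
In time polynomial in $k$ and $n$, one can compute the depth $h$ and decide whether $H$ is empty.
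\end{proposition}

Both proofs are given in the appendix.

\section{Networks of every type}\label{sec:examples}

The three examples below complete the proof of Theorem~\ref{thm:main}. In computing $Z(F)$, we may ignore the $F$-tight cuts of demand zero, because their boundaries avoid $W(F)$.

\begin{example}[Type I]
In a complete graph, $\bd U_0\cap\bd U_1=\bd U_0$ whenever $U_0\supseteq U_1$. Hence $g_1=0$, in agreement with~\cite{CW}.
\end{example}

\begin{example}[Type II]
Take an undirected triangle $a_1a_2a_3$, and attach a leaf $\ell_i$ to each $a_i$. There are three files, and file $i$ is held by all nodes except $a_i$ and $\ell_i$.

The cuts $\{\ell_i\}$ force $x(a_i)\ge1$. So $F_0$ is the single point that equals $1$ on the triangle and $0$ on the leaves. The only tight cuts of positive demand are the $\{\ell_i\}$. Therefore $Z(F_0)=\varnothing$ and $h=\infty$. No opening sequence can begin with $a_i$, since $a_i$ does not hold the file missing in $\{\ell_i\}$. Thus $H=\varnothing$, and this network needs $\Theta(\log N)$ rounds.
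\end{example}

\begin{example}[Type III]
Fix $h\ge1$. Take nodes $a_i,a'_i,\ell_i,\ell'_i,p_i$ for $i\in[h]$, and $z_i,z'_i$ for $i\in[h-1]$, so that $k=7h-2$. The undirected edges are
\[
a_ia'_i,\ \ a_i\ell_i,\ \ a_ip_i,\ \ a'_i\ell'_i\quad(i\le h),\qquad
z_ia_i,\ \ z_i\ell_i,\ \ z_ip_i,\ \ z'_ia'_i,\ \ z'_i\ell'_i,\ \ a_i\ell_{i+1}\quad(i<h).
\]
The graph is connected. For each of the $3h$ sets $\{a_i,\ell_i\}$, $\{a'_i,\ell'_i\}$ and $\{p_i\}$, there is one file, held by exactly the nodes outside that set. We show that the depth is $h$.

The cuts of positive demand are the nonempty subsets of these sets, and their demand is one. The table lists their boundaries, with the nodes $\ell_i,\ell'_i,p_i$ left out. The symbols $a_0,z_h,z'_h$ are to be ignored.
\[
\begin{array}{c|ccccccc}
U&\{p_i\}&\{a_i\}&\{\ell_i\}&\{a_i,\ell_i\}&\{\ell'_i\}&\{a'_i\}&\{a'_i,\ell'_i\}\\\hline
\bd U&a_i,z_i&a'_i,z_i&a_i,z_i,a_{i-1}&a'_i,z_i,a_{i-1}&a'_i,z'_i&a_i,z'_i&a_i,z'_i
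\end{array}
\]
For the $2h$ cuts $\{p_i\}$ and $\{\ell'_i\}$ nothing has been left out, and their boundaries are disjoint. Hence $c\ge2h$. A solution of cost $2h$ meets these $2h$ constraints with equality and vanishes on the omitted nodes. The cuts $\{a_i\}$ and $\{a'_i\}$ then force $x(a_i)=x(a'_i)$. It follows that $F_0$ consists of the vectors with
\[
x(a_i)=x(a'_i)=s_i,\qquad x(z_i)=x(z'_i)=1-s_i,\qquad s_1,\dots,s_{h-1}\in[0,1],\quad s_h=1 .
\]

We claim that $F_j$ is given by $s_1=\dots=s_j=0$. Suppose that this holds for some $j<h$. All cuts in the table are then $F_j$-tight, except $\{\ell_i\}$ and $\{a_i,\ell_i\}$ for $i>j+1$. The nonzero forms of $F_j$-pairs, restricted to $W(F_j)$, are
\begin{align*}
y(a_i)-y(a'_i)&\qquad\text{from }(\{a'_i,\ell'_i\},\{\ell'_i\}),\quad i>j,\\
y(a'_{j+1})-y(a_{j+1})&\qquad\text{from }(\{a_{j+1},\ell_{j+1}\},\{\ell_{j+1}\}).
\end{align*}
Of these, exactly the two forms with index $j+1$ vanish on $\cC(F_j)$. So $Z(F_j)=\{a_{j+1},a'_{j+1}\}$, which proves the claim. Since $s_h=1$, the first empty face is $F_h$. This network needs $\Theta(N^{1/h})$ rounds.

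Informally, $a_i$ and $a'_i$ take turns as in Example~\ref{ex:path}. What $\ell_{i+1}$ overhears from them lets $a_{i+1}$ and $a'_{i+1}$ take larger turns at no extra cost. Each such step gains a factor of order $r$.
\end{example}

In Example~\ref{ex:path} itself, $F_0$ is the point $(0,1,1,0)$. The pairs $(\{v_1,v_2\},\{v_1\})$ and $(\{v_3,v_4\},\{v_4\})$ have opposite forms, so both are locked, and the depth is one.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:CW}]
We follow~\cite{CW}. Build an acyclic network with a source, a vertex for each file, vertices $(v,t)$ for $0\le t\le r$, and vertices $[v,t]$ for $t\in[r]$. The source has an edge of capacity $N$ to each file. The edge from $(v,t-1)$ to $[v,t]$ has capacity $b_t(v)$. Edges of unlimited capacity lead from each file in $\cP_v$ to $(v,0)$, from $(v,t-1)$ to $(v,t)$, and from $[v,t]$ to $(v',t)$ for $(v,v')\in\mathcal{E}$. The sinks are the $k$ vertices $(v,r)$.

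A successful protocol is a linear code that multicasts $nN$ symbols in this network. Conversely, in such a code the $nN$ symbols leaving the source are an invertible image of the message. Taking them as the files, we obtain a protocol.

Consider a separation of finite capacity between the source and a sink. The sets $U_t=\{v:(v,t)\text{ is on the side of the sink}\}$ form a chain. Every chain arises in this way, and the least capacity of a separation with a given chain is $N(n-d(U_0))+\capa_b(\bU)$. By the multicast theorem~\cite{ACLY,Jaggi}, it is necessary that all these capacities be at least $nN$, and this is sufficient for a linear code when $q$ exceeds the number of sinks.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
The lower bound follows from Lemma~\ref{lem:CW}. For the upper bound, first let $q>k$. Take an admissible schedule of cost $c_r$, and put $b'_t=\lfloor NB_t\rfloor-\lfloor NB_{t-1}\rfloor$, coordinatewise. By~\eqref{eq:sparse}, $\capa_{b'}(\bU)\ge Nd(U_0)-k$. Lemmas~\ref{lem:repair} and~\ref{lem:CW} give $\tau_{r+k}(N)\le Nc_r+k^3$.

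For general $q$, put $\mu=\lceil\log_q(k+1)\rceil$. Pad each file with zeros and regard it as $\lceil N/\mu\rceil$ symbols of $\mathbb{F}_{q^\mu}$. The resulting protocol is linear over $\mathbb{F}_q$. It sends at most $\mu(\lceil N/\mu\rceil c_r+k^3)\le Nc_r+K_0$ symbols of $\mathbb{F}_q$, because $c_r\le k^2n$.
\end{proof}

The proof of Theorem~\ref{thm:exact} rests on two lemmas.

\begin{lemma}\label{lem:necessary}
If an admissible schedule has its total $x$ in a face $F$ of $F_0$, then $\supp x\subseteq\Op(F)\cap\Cl(F)$.
\end{lemma}
\begin{proof}
Order $\supp x$ by the round of the first transmission. We show that this is an opening sequence. Let $u$ first transmit in round $t$, let $S=\supp B_{t-1}$, and let $U'$ be $F$-tight with $u\in\bd U'$. Let $R$ consist of the nodes that have a path to $u$ whose nodes other than $u$ lie in $S\setminus(U'\cup\bd U')$. In particular, $u\in R$. Put $U=U'\cup R$.

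A node of $S\cap\bd U$ outside $\bd U'$ would belong to $R$, which is impossible. Hence $\Delta_{U,U'}(B_{t-1})\le0$. Since $u\in\bd U'\setminus\bd U$, inequality~\eqref{eq:A} gives $0<b_t(u)\le d(U')-d(U)$. So some node of $R$ holds a file missing in $U'$, as required.

Next, order $\supp x$ by the round of the last transmission, latest first. We show that this is a closing sequence. Let $u$ last transmit in round $t$, let $S=\supp(x-B_t)$, let $U$ be $F$-tight with $u\in\bd U$, and let $v\in U$. Let $U'\subseteq U$ consist of the nodes that have a path to $v$ whose nodes other than $v$ lie in $S\cap U$.

A node of $S\cap\bd U'$ cannot lie in $U$, so it lies in $\bd U$. Hence $\Delta_{U,U'}(x-B_t)\ge0$, and~\eqref{eq:B} gives $b_t(\bd U\setminus\bd U')=0$. Therefore $u\in\bd U'$, which provides the required path.
\end{proof}

\begin{lemma}\label{lem:orders}
Suppose that $W(F)$ can be listed as an opening sequence $u_1,\dots,u_\nu$ and as a closing sequence $v_1,\dots,v_\nu$. Let $U\supseteq U'$ be cuts.
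\begin{itemize}
\item[(i)] If $U'$ is $F$-tight, $d(U)=d(U')$ and $u_i\in\bd U'\setminus\bd U$, then $u_{i'}\in\bd U\setminus\bd U'$ for some $i'<i$.
\item[(ii)] If $U$ is $F$-tight and $v_i\in\bd U\setminus\bd U'$, then $v_{i'}\in\bd U'\setminus\bd U$ for some $i'<i$.
\end{itemize}
Moreover, $Z(F)=\varnothing$.
\end{lemma}
\begin{proof}
In (i) we have $u_i\in U$, and the same files are missing in $U$ and in $U'$. So the path provided for $u_i$ and $U'$ starts outside $U$ and ends in $U$. The node just before it first enters $U$ is as required.

In (ii), take the path provided from $u:=v_i$ to a node of $U'$. The node just before it first enters $U'$ lies in $\bd U'$, so it differs from $u$. It is therefore an inner node. Hence it precedes $v_i$ in the sequence, and it lies in $U$ and not in $\bd U$.

Finally, put $y(u_i)=2^{-i}$, and $y=0$ outside $W(F)$. For an $F$-pair, (i) shows that the earliest node of $W(F)\cap(\bd U\triangle\bd U')$ lies in $\bd U$. Thus $\Delta_{U,U'}(y)>0$ if this set is nonempty, and $\Delta_{U,U'}(y)=0$ otherwise. So $y\in\cC(F)$, and the set is empty for each locked pair.
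\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $g_r=0$, then some admissible schedule has its total in $H_0$. By Lemma~\ref{lem:necessary} and induction, this total lies in every $H_j$.

Conversely, let $H\ne\varnothing$, and put $W=W(H)$. Then $W=\Op(H)=\Cl(H)$, so Lemma~\ref{lem:orders} applies to $H$. If $W$ is empty, all demands are zero and there is nothing to prove. Otherwise we proceed in three steps.

\emph{1) The schedule.} Since $Z(H)=\varnothing$, we may form the schedule~\eqref{eq:schedule} with $h'=\infty$ and $E_j=H$ for all $j$. All levels use the same vectors $x,y$, so $e^j_t=e_t$ does not depend on $j$. Put $w_t=\sum_jw^j_t$ and $G=\sum_jG_j$. We have $w_t\ge1$, and $w_m\to\infty$ as $M\to\infty$.

Let $\lambda=k^3+2nk$. The \emph{opening} consists of phases $1,\dots,\nu$, of $k$ rounds each. In every round of phase $i$, each of $u_1,\dots,u_i$ sends $\lambda^{\nu-i}$. The \emph{closing} is defined in the same way from $v_1,\dots,v_\nu$, and is then reversed in time. Their totals $o$ and $o'$ are supported on $W$ and do not depend on $M$.

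Our schedule is the opening, followed by~\eqref{eq:schedule} with $o$ subtracted from $b_m$ and $o'$ subtracted from $b_{m+1}$, followed by the closing. For large $M$ it is nonnegative, and its total is $2\Lambda x$. Fix a chain for this schedule, and let $d_0$ be the demand of its first cut. It suffices to show that its capacity is at least $2\Lambda d_0$, for $M$ large independently of the chain. Let $U_0\supseteq\dots\supseteq U_r$ be the part of the chain that belongs to the middle rounds.

\emph{2) Chains with a large surplus.} By Lemma~\ref{lem:core}, the middle rounds contribute at least
\[
2\Lambda d_0+G/2-2nk-o(\cV)-o'(\cV).
\]
If none of $\pi_0,\dots,\pi_{m-1}$ is $H$-locked, then fact (b) in the proof of that lemma gives $G\ge\gamma(m-k)$. This suffices for large $M$.

So let $\pi_s=(U,U')$ be locked, with $s<m$. As $Z(H)=\varnothing$, the set $D=W\cap\bd U$ also equals $W\cap\bd U'$. Moreover, $x(D)=d(U)$. By~\eqref{eq:interval}, both $S_1=\bd U_{m-1}\cap\bd U_m$ and $S_2=\bd U_m\cap\bd U_{m+1}$ contain $D$. Hence
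\[
e_m=2(d(U)-d_0)+(x+y)(S_1\setminus D)+(x-y)(S_2\setminus D).
\]
If $e_m>0$, then $e_m$ is bounded below by a positive constant, and $G\ge w_me_m$ again suffices. In the remaining case, $d(U)=d_0$ and $W\cap S_1=W\cap S_2=D$. The middle rounds then contribute at least
\begin{equation}\label{eq:middle}
2\Lambda d_0-o(D)-o'(D)-2nk .
\end{equation}
If $D\subseteq\bd U_0\cap\bd U_r$, then~\eqref{eq:interval} gives $e_t\ge0$ for all $t$, and the term $-2nk$ can be dropped.

\emph{3) The remaining chains.} We claim that the opening contributes at least $o(D)$, and at least $o(D)+2nk$ if $D\not\subseteq\bd U_0$. Let $T_0\supseteq\dots\supseteq T_{\nu k}=U_0$ be its cuts. They contain $U$, and all have demand $d_0$.

Suppose first that each $u_i\in D$ lies in $\bd T_{(i-1)k}$. By~\eqref{eq:interval}, it then lies in the boundaries of all later cuts of the opening. So all its transmissions are counted in the capacity, and $D\subseteq\bd U_0$.

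Otherwise, let $i$ be the least index with $u_i\in D\setminus\bd T_{(i-1)k}$. By Lemma~\ref{lem:orders}(i), $i\ge2$. In some round of phase $i-1$, the two consecutive cuts are equal, say to $T$. By~\eqref{eq:interval}, $u_i\notin\bd T$. Lemma~\ref{lem:orders}(i), applied to $T\supseteq U$, gives a node $u_{i'}\in\bd T\setminus D$ with $i'<i$. It contributes $\lambda^{\nu-i+1}$ in that round. By the minimality of $i$, all uncounted transmissions of nodes in $D$ occur in phases $i,\dots,\nu$. They amount to at most $k^3\lambda^{\nu-i}$. So the opening contributes at least
\[
o(D)+\lambda^{\nu-i}(\lambda-k^3)\ge o(D)+2nk,
\]
and the claim is proved.

The cuts of the closing are contained in $U$. Number them backwards from the last one, and repeat the argument with $v_i$ in place of $u_i$, applying Lemma~\ref{lem:orders}(ii) to $U\supseteq T$. This shows that the closing contributes at least $o'(D)$, and at least $o'(D)+2nk$ if $D\not\subseteq\bd U_r$. Together with~\eqref{eq:middle} and the sentence after it, these bounds give capacity at least $2\Lambda d_0$ in every case.
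\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
We use two standard results~\cite[Chapters 6 and 10]{GLS}. First, a submodular function can be minimized in polynomial time over the sets that contain and avoid prescribed elements, and its smallest and largest minimizers can be found. Second, for a rational polyhedron with inequalities of polynomial size and a polynomial-time separation algorithm, one can test emptiness, optimize, and find a relative interior point in polynomial time.

\emph{1) The faces.} For each node $u$, the indicator of $u\in\bd U$ is a submodular function of $U$. Indeed, it is the coverage function indicating $u\in U\cup\bd U$, minus the modular function indicating $u\in U$. The function $-d(U)=|\bigcup_{v\in U}\cP_v|-n$ is submodular too. So $f_x(U)=x(\bd U)-d(U)$ is submodular for $x\ge0$. Minimizing it over the sets that contain each node in turn solves the separation problem for~\eqref{eq:LP}.

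Each of the $O(k)$ faces $F$ that we need is obtained from $F_0$ by setting some coordinates to zero. Thus we can test whether $F$ is empty and, if it is not, find a relative interior point $x$. Then $W(F)=\supp x$, and the $F$-tight cuts are the cuts with $f_x(U)=0$.

\emph{2) The set $Z(F)$.} For $v\in\cV$, let $\cL_v$ be the family of $F$-tight cuts that contain $v$. It includes $\cV$, and it is closed under union and intersection. On $\cL_v$, the submodular inequality for $f_x$ is an equality. Hence $d$ and the indicators of $u\in\bd U$, for $u\in W(F)$, are all modular on $\cL_v$.

Compute a maximal strictly increasing sequence $R_0\subset\dots\subset R_l=\cV$ in $\cL_v$. Here $R_0$ is the smallest member, and $R_i$ is a member of least size that properly contains $R_{i-1}$. For $U\in\cL_v$, the set $R_{i-1}\cup(U\cap R_i)$ is either $R_{i-1}$ or $R_i$. Let $I(U)$ be the set of indices for which it is $R_i$. A modular function $\varphi$ satisfies
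\[
\varphi(U\cap R_i)-\varphi(U\cap R_{i-1})=\varphi\big(R_{i-1}\cup(U\cap R_i)\big)-\varphi(R_{i-1}),
\]
and therefore
\[
\varphi(U)=\varphi(R_0)+\sum_{i\in I(U)}\big(\varphi(R_i)-\varphi(R_{i-1})\big).
\]

Call $(R_i,R_{i-1})$ \emph{elementary} if it is an $F$-pair. Over all $v$, there are at most $k^2$ elementary pairs. Take any $F$-pair $(U,U')$ and a node $v\in U'$. Then $I(U')\subseteq I(U)$. The increments of $d$ indexed by $I(U)\setminus I(U')$ are nonpositive and sum to zero, so each is zero. Consequently, on vectors supported in $W(F)$, the form $\Delta_{U,U'}$ is a sum of forms of elementary pairs.

It follows that the elementary pairs define $\cC(F)$, and that all the summands of a locked pair are locked. So $Z(F)$ is the union of the sets $W(F)\cap(\bd R_i\triangle\bd R_{i-1})$ over the locked elementary pairs. Each elementary pair is tested by one linear program of polynomial size.

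\emph{3) The sets $\Op(F)$ and $\Cl(F)$.} We must decide whether a node $u$ can be appended to a given sequence. Among the cuts $U$ with $u\in\bd U$, the opening condition becomes stronger as $U$ grows. So it suffices to check, for each out-neighbor $v$ of $u$, the largest $F$-tight cut that contains $v$ and avoids $u$, if there is one.

The closing condition for a target $v$ becomes stronger as $U$ shrinks. So it suffices to check, for each $v$ and each out-neighbor $v'$ of $u$, the smallest $F$-tight cut that contains $v$ and $v'$, if it avoids $u$. Each check is a graph search.
\end{proof}

\end{document}
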